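# Laws of the Iterated Logarithm for Recursive Kernel Estimators: The Exact Dependence Threshold and Beyond

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study recursive kernel estimators at a fixed point, for stationary causal processes with a locally bounded predictive density. For regularly varying bandwidths and a monotone bound on the predictive dependence measure, we find a series whose convergence is necessary and sufficient for the density estimator to obey the i.i.d. law of the iterated logarithm for all processes satisfying the bound. If the dependence measure is summable and the kernel has bounded variation, the law holds for every monotone bandwidth sequence with limit zero and infinite sum. We then treat monotone bandwidths of critical and larger size, for long memory processes whose predictive density has a nondegenerate linear expansion with more than two moments. There the estimator is approximated almost surely by a Brownian motion plus an independent long memory Gaussian process, which gives laws of the iterated logarithm with explicit constants. For regression with i.i.d. errors, the known lower limit on the bandwidth exponent is divided by three, and by five under additional smoothness.**

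***Index Terms*—Almost sure convergence; kernel estimation; law of the iterated logarithm; long-range dependence; recursive estimation; strong approximation.**

## I. INTRODUCTION

A recursive kernel estimator smooths each observation with its own bandwidth, so it can be updated without storing the sample. Such an estimator is read again after every update. Its accuracy is therefore best described along the whole trajectory, by a law of the iterated logarithm (LIL).

Recursive density estimators go back to Wolverton and Wagner [22] and Deheuvels [6]. For independent data, LILs for kernel density estimators were proved by Wegman and Davies [21] and Hall [8]. Recursive estimators under mixing conditions were studied by Masry [16], Amiri [1] and others.

Under long memory, the limiting distribution of the non-recursive estimator depends on the size of the bandwidth; see Ho [10] and Wu and Mielniczuk [24]. Honda [12] treats linear processes with infinite variance, and Kulik and Lorek [15] treat regression. On the almost sure side, Wang et al. [20] give a strong approximation for sums of long memory linear processes. Moldavskaya [17] proves LILs for weighted sums of a fixed function of a Gaussian long memory sequence. These last two results do not involve a shrinking kernel window.

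The closest earlier work is that of Huang, Chen and Wu [13], who use the dependence measures of Wu [23]. Suppose that the measure decays like $k^{-\gamma}$, $1/2<\gamma<1$, and the bandwidth like $i^{-\beta}$. They show that the recursive density and regression estimators obey the i.i.d. LIL if $\beta>2(1-\gamma)$. This excludes the usual exponent $\beta=1/5$ whenever $\gamma\le 9/10$. Under short memory they impose three growth conditions on the bandwidths. To our knowledge, neither the exact condition for this LIL nor an LIL for $\beta\le2(1-\gamma)$ was known.

This paper makes three contributions.

1. We determine when the i.i.d. LIL holds for all processes obeying a given monotone dependence bound (Theorems 1 and 2). The criterion is stated in $\mathcal L^p$ for a range of $p\le2$, and it lowers the admissible exponent $\beta$ for heavy-tailed linear processes. Under short memory, the three growth conditions are removed for monotone bandwidths and kernels of bounded variation.
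2. Under a nondegenerate linear expansion of the predictive density, and for monotone bandwidths, we prove a strong approximation and an exact LIL in the whole remaining range $0<\beta\le2(1-\gamma)$ (Theorem 3). At the critical bandwidth, the local and long memory fluctuations both enter the constant.
3. For regression with i.i.d. errors, we replace $\beta>2(1-\gamma)$ by $\beta>2(1-\gamma)/3$, and by $\beta>2(1-\gamma)/5$ under additional smoothness (Theorem 4).

We start from the martingale decomposition used in [24] and [13]. The short memory case uses a maximal inequality of Cuny [5], and the linear expansion is in the spirit of Ho and Hsing [11]. For Theorem 3 we run Skorokhod's embedding alternately in two Brownian motions, a discrete counterpart of Knight's theorem [14].

Section II introduces the estimators and the dependence conditions. Sections III and IV concern density and regression estimation. All proofs are in the Appendix.

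We write $\|\cdot\|_p$ for the $\mathcal L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\mathrm{LL}(t)=\log\log\max(t,e^e)$. The relation $u_n\asymp v_n$ means that $u_n/v_n$ stays between two positive constants. The statement $\limsup\pm W_n=c$ is meant for both signs. The functions $\ell,\ell_0,\ell_1$ are positive and slowly varying, and we use Karamata's theorem and Potter's bounds [3] freely. The beta function is $\mathrm B(\cdot,\cdot)$, and $C$ is a constant that may change from line to line.

## II. RECURSIVE ESTIMATES AND DEPENDENCE CONDITIONS

### A. The Estimators

Fix a point $x$ and an interval $U=[x-r_0,x+r_0]$ with $0<r_0\le1$. Throughout, the kernel $K$ is bounded and measurable, vanishes outside $[-1,1]$, and has integral one. Let $\kappa=\int K^2$. The bandwidths satisfy
$$0<b_i\le r_0,\qquad b_i\to0,\qquad B_n:=\sum_{i=1}^nb_i\to\infty .$$
The bound $b_i\le r_0$ concerns only finitely many terms. With $K_i=K((x-X_i)/b_i)$, the estimators are
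$$\tilde f_n(x)=\frac1{B_n}\sum_{i=1}^nK_i,\qquad \tilde g_n(x)=\frac{\sum_{i=1}^nK_iY_i}{\sum_{i=1}^nK_i}.$$
Put $S_n=B_n[\tilde f_n(x)-\mathbb E\tilde f_n(x)]$ and $L_n=\mathrm{LL}(B_n)$. We often assume

(**B**) $b_i\asymp i^{-\beta}\ell_0(i)$ with $0<\beta<1$.

Under (**B**), $B_n\asymp nb_n$ and $L_n\sim\log\log n$.

### B. Dependence Measures

Let $\varepsilon_i$, $i\in\mathbf Z$, be i.i.d. elements of a Polish space, let $\mathcal F_i=(\ldots,\varepsilon_{i-1},\varepsilon_i)$, and let $X_i=R(\mathcal F_i)$ for a measurable function $R$. We always assume that $X_i$ has a conditional density $f_1(\cdot|\mathcal F_{i-1})$ given $\mathcal F_{i-1}$, that
$$\sup_{y\in U}f_1(y|\mathcal F_{i-1})\le C_0,\tag{1}$$
and that the marginal density $f(y)=\mathbb Ef_1(y|\mathcal F_0)$ is continuous and positive at $x$.

Let $\mathcal P_l=\mathbb E(\cdot|\mathcal F_l)-\mathbb E(\cdot|\mathcal F_{l-1})$. Obtain $\mathcal F_{k,\{0\}}$ from $\mathcal F_k$ by replacing $\varepsilon_0$ with an independent copy. The predictive and functional dependence measures [23] are
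$$\theta_{k,p}=\sup_{y\in U}\|\mathcal P_0f_1(y|\mathcal F_{k-1})\|_p,\qquad \delta_{k,p}=\sup_{y\in\mathbf R}\|f_1(y|\mathcal F_{k-1})-f_1(y|\mathcal F_{k-1,\{0\}})\|_p .$$
Jensen's inequality gives $\theta_{k,p}\le\delta_{k,p}$. We write $\theta_k=\theta_{k,2}$.

For large bandwidths the size of the projections does not determine the almost sure behavior (Remark 1). We then use the following condition.

(**L**) There are coefficients $a_k\sim k^{-\gamma}\ell(k)$, $1/2<\gamma<1$, and centered variables $\eta_i=\eta(\varepsilon_i)\in\mathcal L^q$, $q>2$, with $\lambda=\|\eta_0\|>0$. For some $\nu>0$, all $y\in U$ and all $k\ge1$, we have $|f(y)-f(x)|\le C|y-x|^\nu$ and
$$\|\mathcal P_0f_1(y|\mathcal F_{k-1})-a_k\eta_0\|\le Ck^{-\gamma}\ell(k)\,(k^{-\nu}+|y-x|^\nu).\tag{2}$$

PROPOSITION **1**. *Let $V_i=\sum_{k\ge1}a_k\omega_{i-k}$, where $a_k$ is as in* (**L**) *and $\omega_i=\omega(\varepsilon_i)$ is centered, nondegenerate and in $\mathcal L^q$, $q>2$. Suppose that $f_1(y|\mathcal F_{i-1})=\varphi(y,V_i)$, where $\varphi$ and $\partial_v\varphi$ are bounded and Lipschitz on $U\times\mathbf R$. If $\mu=\mathbb E\,\partial_v\varphi(x,V_0)\ne0$, then* (**L**) *holds with $\eta_0=\mu\omega_0$.*

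EXAMPLE **1** *(Linear processes).* Let $X_i=\varepsilon_i+V_i$ with $\omega_i=\varepsilon_i$, where the density $f_\varepsilon$ of $\varepsilon_i$ is bounded and has a bounded Lipschitz derivative. Then $\varphi(y,v)=f_\varepsilon(y-v)$. Thus (**L**) holds wherever $f'(x)\neq0$, with $\lambda=|f'(x)|\,\|\varepsilon_0\|$. This includes fractionally integrated processes of order $1-\gamma$.

EXAMPLE **2** *(Stochastic volatility).* Let $X_i=e^{V_i}\chi_i$, where the $\chi_i$ are i.i.d. with standard normal density $\phi$ and independent of $(\omega_i)$. Then $\varphi(y,v)=e^{-v}\phi(ye^{-v})$. If $0\notin U$, Proposition 1 applies whenever $\mu=-f(x)-xf'(x)$ is nonzero.

## III. RECURSIVE DENSITY ESTIMATION

### A. The LIL with the I.I.D. Constant

THEOREM **1**. *Assume one of the following:*

(i) *$\sum_k\theta_k<\infty$, $(b_i)$ is nonincreasing, and $K$ has bounded variation;*

(ii) *$\sum_k\theta_k<\infty$ and $\sum_ib_i^2/(B_iL_i)<\infty$;*

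(iii) (**B**) *holds and, for some $p$ with $2/(1+\beta)<p\le2$,*
$$\sum_{k=1}^\infty\theta_{k,p}^p\,(B_k/L_k)^{p/2}<\infty.\tag{3}$$

*Then, almost surely,*
$$\limsup_{n\to\infty}\pm\sqrt{\frac{B_n}{2L_n}}\,[\tilde f_n(x)-\mathbb E\tilde f_n(x)]=\sqrt{\kappa f(x)}.\tag{4}$$

Under our standing assumptions, this contains Theorem 2 of [13]. The short memory hypotheses there imply $\sum_ib_i^2/B_i<\infty$, hence (ii). The long memory hypotheses imply (iii) with $p=2$. Case (i) also admits $b_n\asymp1/n$ and $b_n\asymp1/\log\log n$, both of which are excluded in [13].

EXAMPLE **3** *(Heavy tails).* Let $X_i=\varepsilon_i+\sum_{k\ge1}a_k\varepsilon_{i-k}$, with $f_\varepsilon$ bounded and Lipschitz. Suppose that $\mathbb E|\varepsilon_0|^\alpha<\infty$ for some $0<\alpha<2$, with $\mathbb E\varepsilon_0=0$ if $\alpha>1$, and that $a_k=O(k^{-d})$ with $1<\alpha d<2$. For $p\ge\alpha$,
$$\delta_{k,p}^p\le C\,\mathbb E\min(1,|a_k(\varepsilon_0-\varepsilon_0')|)^p=O(k^{-\alpha d}).$$
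Take $p$ slightly above $\max\{\alpha,2/(1+\beta)\}$. Then (iii) holds under (**B**) whenever
$$\beta>\max\{1+2/\alpha-2d,\ 2/(\alpha d)-1\}.$$
The right side is strictly smaller than the limit $2-\alpha d$ that follows from [13]. For $\alpha=1$ and $d=7/4$, the condition $\beta>1/4$ becomes $\beta>1/7$.

### B. An Integral Test

We next show that (3) cannot be weakened. The result applies to a range of normalizing sequences.

THEOREM **2**. *Assume* (**B**). *Let $1<p\le2$, and let $\psi_n\asymp n^\varrho\ell_1(n)$ be positive, with $B_nL_n=O(\psi_n^2)$ and $1/p<\beta+\varrho<1$. For a positive nonincreasing sequence $(t_k)$, consider the series*
$$\sum_{k=1}^\infty(B_kt_k/\psi_k)^p.\tag{5}$$

(a) *If* (5) *converges, every process with $\theta_{k,p}=O(t_k)$ satisfies $S_n=O(\sqrt{B_nL_n})+o(\psi_n)$ almost surely.*

(b) *If* (5) *diverges, there is a process with a Gaussian marginal density, a bounded smooth predictive density, and $\delta_{k,p}\le t_k$ for all $k$, such that $\limsup\pm S_n/\psi_n=\infty$ almost surely.*

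Taking $\psi_n=\sqrt{B_nL_n}$ and using Theorem 1(iii) gives the exact threshold.

COROLLARY **1**. *Assume* (**B**), *let $2/(1+\beta)<p\le2$, and let $(t_k)$ be positive and nonincreasing. Then* (4) *holds for every process with $\theta_{k,p}\le t_k$ if and only if $\sum_kt_k^p(B_k/L_k)^{p/2}<\infty$. The same is true with $\delta_{k,p}$ in place of $\theta_{k,p}$.*

### C. Critical and Large Bandwidths

Under (**L**) and (**B**), Theorem 1(iii) gives (4) for $\beta>2(1-\gamma)$. For the remaining exponents put
$$H=\tfrac32-\gamma-\beta,\qquad \rho_n=n^{3/2-\gamma}\ell(n)b_n,\qquad s_n^2=\kappa f(x)B_n+\lambda^2C_{\gamma,\beta}\,\rho_n^2,$$
$$C_{\gamma,\beta}=\frac{2\,\mathrm B(1-\gamma,2\gamma-1)\,\mathrm B(1-\beta,2-2\gamma)}{3-2\gamma-2\beta}.$$

THEOREM **3**. *Assume* (**L**). *Let $b_i=i^{-\beta}\ell_0(i)$ be nonincreasing, with $0<\beta\le2(1-\gamma)$. Then $(X_i)$ can be defined together with a Brownian motion $W$ and i.i.d. standard normal variables $(\zeta_l)_{l\in\mathbf Z}$, independent of $W$, such that for some $\epsilon>0$, almost surely,*
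$$S_n=\sqrt{\kappa f(x)}\,W(B_n)+\lambda\sum_{i=1}^nb_iZ_i+O(n^{H-\epsilon}),\qquad Z_i=\sum_{k\ge1}a_k\zeta_{i-k}.\tag{6}$$
*Moreover, $S_n/s_n$ converges in distribution to $N(0,1)$ and, almost surely,*
$$\limsup_{n\to\infty}\pm\frac{S_n}{s_n\sqrt{2\log\log n}}=1.\tag{7}$$

The ratio of the two terms of $s_n^2$ need not converge. When it does, (7) takes the following forms.

COROLLARY **2**. *Assume the conditions of Theorem 3.*

(a) *If $\beta=2(1-\gamma)$ and $n^\beta\ell^2(n)b_n\to c\in[0,\infty)$, then* (4) *holds with $\kappa f(x)$ replaced by*
$$\kappa f(x)+\frac{2\pi c\lambda^2\,\mathrm B(1-\gamma,2\gamma-1)}{\sin\pi\beta}.$$

(b) *If $n^{2-2\gamma}\ell^2(n)b_n\to\infty$, in particular if $\beta<2(1-\gamma)$, then almost surely*
$$\limsup_{n\to\infty}\pm\frac{\tilde f_n(x)-\mathbb E\tilde f_n(x)}{n^{1/2-\gamma}\ell(n)\sqrt{2\log\log n}}=(1-\beta)\lambda\sqrt{C_{\gamma,\beta}}.$$

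Suppose also that $f'$ is Lipschitz on $U$ and $\int uK(u)du=0$. The bias is then $O(B_n^{-1}\sum_{i\le n}b_i^3)$, so $\mathbb E\tilde f_n(x)$ may be replaced by $f(x)$ when $\beta>(2\gamma-1)/4$. For $\gamma<9/10$, part (b) thus describes the full error at $\beta=1/5$. This error is polynomially smaller than the fluctuations at any $\beta>2(1-\gamma)$.

REMARK **1**. Condition (**L**) cannot be replaced by the bound $\delta_{k,2}=O(k^{-\gamma})$. Take $\ell\equiv1$.

- If $b_n\sim n^{-2(1-\gamma)}(\log n)^{-a}$ with $0<a\le1$, then (4) holds under the conditions of Theorem 3. By Corollary 1, it fails for some process obeying the bound.
- If $\beta<2(1-\gamma)$, Theorem 2 shows that $S_n=O(\rho_n(\log n)^a)$ for all such processes if and only if $a>1/2$.

We do not determine the exact constant for $\beta\le2(1-\gamma)$ when $\lambda=0$, as happens at a mode of a linear process.

## IV. RECURSIVE KERNEL REGRESSION ESTIMATION

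Let $Y_i=G(X_i,e_i)$, where the $e_i$ are i.i.d. and $e_i$ is independent of $\mathcal H_i=\sigma(\mathcal F_i;\ e_j,\ j<i)$. This covers errors independent of the design, and autoregressions with $e_i=\varepsilon_{i+1}$. Put
$$g(y)=\mathbb EG(y,e_0),\qquad\sigma^2(y)=\operatorname{var}G(y,e_0),\qquad g_n(x)=\frac{\sum_{i\le n}\mathbb E(K_iY_i)}{\sum_{i\le n}\mathbb EK_i}.$$

THEOREM **4**. *Let $\sup_{y\in U}\mathbb E|G(y,e_0)|^q<\infty$ for some $q>2$. Let $g$ be Lipschitz on $U$, and let $\sigma^2$ be continuous and positive at $x$. Assume one of the following:*

(i) *any of the three conditions of Theorem 1;*

(ii) (**B**), *$\theta_k=O(k^{-\gamma})$ with $1/2<\gamma<1$, and $\beta>2(1-\gamma)/3$;*

(iii) (**B**), *$\theta_k=O(k^{-\gamma})$ with $1/2<\gamma<1$, and $\beta>2(1-\gamma)/5$; in addition $\int uK(u)du=0$, $f$ and $g'$ are Lipschitz on $U$, and*
$$\|\mathcal P_0[f_1(y|\mathcal F_{k-1})-f_1(x|\mathcal F_{k-1})]\|\le C|y-x|k^{-\gamma},\qquad y\in U.\tag{8}$$

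*Then, almost surely,*
$$\limsup_{n\to\infty}\pm\sqrt{\frac{B_n}{2L_n}}\,[\tilde g_n(x)-g_n(x)]=\sigma(x)\sqrt{\frac{\kappa}{f(x)}}.$$

Theorem 6 of [13] needs $\beta>2(1-\gamma)$ under long memory, as well as a bound on the bias. Case (iii) covers $\beta=1/5$ for every $\gamma>1/2$.

Since the inequalities on $\beta$ are strict, slowly varying factors can be absorbed into $k^{-\gamma}$. Condition (8) holds for linear processes with finite variance, $a_k=O(k^{-\gamma})$ and $f_\varepsilon'$ Lipschitz. Indeed, $v\mapsto f_\varepsilon(y-v)-f_\varepsilon(x-v)$ then has Lipschitz constant $C|y-x|$.

## APPENDIX

Bounds on random sequences hold almost surely. For $j=1,2$ and a function $h$ that is bounded on $U$, write
$$\sum_{i=1}^n\{K_i^jh(X_i)-\mathbb E[K_i^jh(X_i)]\}=M_n^{(j)}[h]+R_n^{(j)}[h].$$
Here $M_n^{(j)}[h]$ is the martingale obtained by centering each term given $\mathcal F_{i-1}$, and $R_n^{(j)}[h]=\sum_{i\le n}\xi_i$ with
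$$\xi_i=b_i\int K^j(u)h(x-b_iu)\{f_1(x-b_iu|\mathcal F_{i-1})-f(x-b_iu)\}\,du.$$
By Minkowski's inequality,
$$\|\mathcal P_{i-l}\xi_i\|_p\le Cb_i\theta_{l,p}.\tag{9}$$
We abbreviate $M_n=M_n^{(1)}[1]$, $R_n=R_n^{(1)}[1]$ and $D_i=M_i-M_{i-1}$. Thus $S_n=M_n+R_n$.

**Proof of Proposition 1.** Write $V_k=V'+a_k\omega_0+V''$, where $V'$ collects the lags below $k$ and $V''$ the lags above $k$. Put $\varphi_k(y,v)=\mathbb E\varphi(y,V'+v)$. Then
$$\mathbb E[f_1(y|\mathcal F_{k-1})|\mathcal F_0]=\varphi_k(y,V''+a_k\omega_0).$$
With $\nu'=\min(1,q/2-1)$, this differs from $\varphi_k(y,V'')+a_k\omega_0\,\partial_v\varphi_k(y,V'')$ by at most $C|a_k\omega_0|^{1+\nu'}$. The operator $\mathcal P_0$ is a contraction in $\mathcal L^2$. It annihilates the first term of this expansion and fixes the second. Moreover,
$$|\partial_v\varphi_k(y,V'')-\mu|\le C(|y-x|+|V''|+\mathbb E|a_k\omega_0+V''|),$$
where $V''$ is independent of $\omega_0$ and $\|V''\|=O(k^{1/2-\gamma}\ell(k))$. This gives (2) for small $\nu$. Finally, $f(y)=\mathbb E\varphi(y,V_0)$ is Lipschitz on $U$. ◇

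In Lemmas 1 and 2, the $\xi_i\in\mathcal L^p$ are any centered variables such that $\xi_i$ is $\mathcal F_{i-1}$-measurable. The remote past is trivial, so $\xi_i=\sum_{l\ge1}\mathcal P_{i-l}\xi_i$.

LEMMA **1**. *Let $1<p\le2$, and let $\|\mathcal P_{i-l}\xi_i\|_p\le c_it_l$ for $i$ in a finite interval $I$ and $l\ge1$. Then, for $1\le m\le\infty$,*
$$\Big\|\max_{n\in I}\Big|\sum_{i\in I,\,i\le n}\xi_i\Big|\Big\|_p\le C\Big(\sum_{i\in I}c_i^p\Big)^{1/p}\sum_{l\le m}t_l+C\sum_{i\in I}c_i\Big(\sum_{l>m}t_l^p\Big)^{1/p}.$$

**Proof.** Martingale differences satisfy $\mathbb E|\sum d_i|^p\le2\sum\mathbb E|d_i|^p$ (von Bahr and Esseen [2]). For fixed $l$, apply this and Doob's inequality to $\mathcal P_{i-l}\xi_i$, $i\in I$. Summing over $l\le m$ gives the first term; this step is as in Lemma 1 of [13]. For fixed $i$, the same inequality bounds the norm of $\sum_{l>m}\mathcal P_{i-l}\xi_i$ by $Cc_i(\sum_{l>m}t_l^p)^{1/p}$. Summing over $i$ gives the second term. ◇

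LEMMA **2**. (a) *Assume* (**B**), *and let $p$ and $\psi_n$ be as in Theorem 2. Suppose that $\|\mathcal P_{i-l}\xi_i\|_p\le Cb_it_l$, where $(t_l)$ is any nonnegative sequence for which* (5) *converges. Then $\sum_{i\le n}\xi_i=o(\psi_n)$.*

(b) *Let $\varrho\ge0$. Suppose that $\|\mathcal P_{i-l}\xi_i\|$ is bounded by a fixed finite sum of terms $Ci^{-u}l^{-v}$, each with $1/2<v<1$ and $3/2-u-v\le\varrho$. Then $\sum_{i\le n}\xi_i=O(n^{\varrho+\epsilon})$ for every $\epsilon>0$.*

**Proof.** Let $N$ run over the powers of two, and put $A_N=\max_{N\le n<2N}|\sum_{i=N}^n\xi_i|$. We use Lemma 1 with $m=N$.

(a) Put $w_N=(Nb_N/\psi_N)^p$. It is comparable to a regularly varying sequence whose index $p(1-\beta-\varrho)$ lies in $(0,p-1)$. Choose $a$ strictly between this index and $p-1$. Hölder's inequality gives $(\sum_{l\le N}t_l)^p\le CN^{p-1-a}\sum_{l\le N}l^at_l^p$. Hence
$$\mathbb EA_N^p/\psi_N^p\le Cw_N\sum_{l\ge1}t_l^p\min\{1,(l/N)^a\}.$$
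By Potter's bounds, $\sum_Nw_N\min\{1,(l/N)^a\}\le Cw_l$. Therefore
$$\sum_N\mathbb EA_N^p/\psi_N^p\le C\sum_lw_lt_l^p<\infty,$$
and so $A_N=o(\psi_N)$. Since $\varrho\ge(1-\beta)/2>0$, we get $\sum_{N\le n}A_N=o(\psi_n)$.

(b) On the block $[N,2N)$ take $c_i=1$, and let $t_l$ be the sum of the terms $CN^{-u}l^{-v}$. Then $\|A_N\|=O(N^\varrho)$. The Borel–Cantelli lemma gives $A_N=O(N^{\varrho+\epsilon})$, and we sum over $N\le n$. ◇

LEMMA **3**. *Under any of the conditions of Theorem 1, $R_n^{(j)}[h]=o(\sqrt{B_nL_n})$.*

**Proof.** Under (iii), use (9) and Lemma 2(a) with $\psi_n=\sqrt{B_nL_n}$.

Under (ii), let $n_k=\max\{n:B_n\le2^k\}$. Lemma 1 with $m=\infty$ gives
$$\sum_{k\ge2}\frac{\mathbb E\max_{n\le n_k}R_n^{(j)}[h]^2}{2^k\log k}\le C\sum_ib_i^2\sum_{k\ge2:\,2^k\ge B_i}\frac1{2^k\log k}\le C\sum_i\frac{b_i^2}{B_iL_i}<\infty,$$
which proves the claim.

Under (i), put
$$T_m(y)=\sum_{i\le m}\{f_1(y|\mathcal F_{i-1})-f(y)\},\qquad\mathcal M(y)=\sup_{m\ge1}\frac{|T_m(y)|}{\sqrt{m\,\mathrm{LL}(m)}}.$$
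Theorem 2.10 of Cuny [5] applies to a stationary sequence generated by a centered causal variable $\xi\in\mathcal L^2$. It bounds the weak $\mathcal L^{3/2}$ norm of this maximal function by a universal multiple of $\sum_l\|\mathcal P_l\xi\|$. Hence $\mathbb E\mathcal M(y)\le C\sum_k\theta_k$ for $y\in U$. We have
$$R_n^{(j)}[h]=\int_Uh(y)Q_n(y)dy,\qquad Q_n(y)=\sum_{i\le n}K^j\Big(\frac{x-y}{b_i}\Big)\{f_1(y|\mathcal F_{i-1})-f(y)\}.$$

Fix $y\ne x$ and let $n(y)=\#\{i:b_i\ge|y-x|\}$, which is finite. Only the terms with $i\le m:=\min(n,n(y))$ can be nonzero, and $m|y-x|\le B_n$. Since $(b_i)$ is monotone, the total variation of the weights in $i$ is at most that of $K^j$. Summation by parts and the inequality $\mathrm{LL}(st)\le3\,\mathrm{LL}(s)\mathrm{LL}(t)$ give
$$\frac{|Q_n(y)|}{\sqrt{B_nL_n}}\le\frac{C\max_{i\le m}|T_i(y)|}{\sqrt{B_nL_n}}\le C\mathcal M(y)\sqrt{\frac{\mathrm{LL}(1/|y-x|)}{|y-x|}}.$$
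The integral of the right side over $U$ has finite expectation, so it is finite almost surely. The left side tends to zero for each $y\ne x$, because $Q_n(y)$ is constant for $n\ge n(y)$. Dominated convergence completes the proof. ◇

LEMMA **4**. *Let $d_i$ be martingale differences with conditional variances $v_i$.*

(a) *If $|d_i|\le C$ and $v_i\le cb_i$ for all $i\ge i_0$, where $i_0$ is nonrandom, then $\limsup|\sum_{i\le n}d_i|/\sqrt{B_nL_n}\le3\sqrt c$. In particular, $M_n^{(j)}[h]=O(\sqrt{B_nL_n})$.*

(b) *If $|d_i|\le C(1+B_i)^s$ with $s<1/2$, and $\sum_{i\le n}v_i\sim cB_n$ almost surely with $c>0$, then $\limsup\pm\sum_{i\le n}d_i/\sqrt{2B_nL_n}=\sqrt c$.*

**Proof.** (a) We may take $i_0=1$. With $n_k$ as above, Freedman's inequality [7] gives
$$P\Big(\max_{n\le n_k}\Big|\sum_{i\le n}d_i\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2^{k+1}c+2Ct}\Big).$$
For $t=2\sqrt{c2^k\log k}$ this is summable in $k$, which proves the first claim. The second follows from (1).

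(b) Put $\bar v_n=\sum_{i\le n}v_i$. Stout's theorem [19] states that $\limsup\sum_{i\le n}d_i/\sqrt{2\bar v_n\mathrm{LL}(\bar v_n)}=1$, provided that $\bar v_n\to\infty$ and $|d_n|\le k_n\sqrt{\bar v_n/\mathrm{LL}(\bar v_n)}$ for a predictable sequence $k_n\to0$. Apply it to $d_i$ and to $-d_i$. ◇

**Proof of Theorem 1.** By (1), $\mathbb E(K_i|\mathcal F_{i-1})=O(b_i)$. Hence
$$\sum_{i\le n}\mathbb E(D_i^2|\mathcal F_{i-1})=\sum_{i\le n}\mathbb EK_i^2+R_n^{(2)}[1]+O\Big(\sum_{i\le n}b_i^2\Big).\tag{10}$$
By the continuity of $f$ at $x$ and Lemma 3, this is asymptotic to $\kappa f(x)B_n$. Lemma 4(b) gives the LIL for $M_n$, and $R_n$ is negligible by Lemma 3. ◇

**Proof of Theorem 2.** Part (a) follows from (9), Lemma 2(a) and Lemma 4(a).

For (b), we superpose independent layers of rare shocks, one for each dyadic range of lags. We may take $x=0$. For $j\ge1$ put
$$N_j=2^j,\qquad I_j=\{l:N_j/2\le l<N_j\},\qquad u_j=\min\{1,\ N_j(B_{N_j}t_{N_j}/\psi_{N_j})^p\}.$$
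Since $(t_k)$ is nonincreasing and (5) diverges, $\sum_ju_j=\infty$. Let $A_j^p=1+u_1+\cdots+u_j$. Then $A_j\to\infty$, $A_j\le j+1$, and $\sum_ju_j/A_j^p=\infty$ by the Abel–Dini theorem. Define
$$z_j=cA_j\psi_{N_j}/B_{N_j},\qquad\pi_j=u_j/(4N_jA_j^p).$$
As $\varrho<1-\beta$, we can choose $0<c\le1$ so that $\sum_jz_j\le1$.

*The process.* Let $\zeta_{t,j}$, $t\in\mathbf Z$, $j\ge1$, be independent, equal to $\pm1$ with probability $\pi_j/2$ each, and equal to $0$ otherwise. Put
$$Q_{i,j}=\operatorname{sgn}\Big(\sum_{l\in I_j}\zeta_{i-l,j}\Big),\qquad Q_i=\sum_jz_jQ_{i,j},\qquad w(y)=\frac{\cos y-e^{-1/2}}2,$$
with $\operatorname{sgn}0=0$. Then $|Q_i|\le1$, $|w|<1$ and $\int\phi w=0$. Let $\varepsilon_i$ consist of $(\zeta_{i,j})_{j\ge1}$ and an independent uniform variable. Use the uniform variable to generate $X_i$ from the density
$$f_1(y|\mathcal F_{i-1})=\phi(y)\{1+Q_iw(y)\}.$$
Since $\mathbb EQ_i=0$, the marginal density is $\phi$.

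If $k\in I_j$, replacing $\varepsilon_0$ affects $Q_k$ only through $Q_{k,j}$. It does so with probability at most $2\pi_j$, and it changes the predictive density by at most $z_j$. Thus $\delta_{k,p}^p\le2\pi_jz_j^p\le t_{N_j}^p\le t_k^p$.

*Large values of one layer.* We have $R_n=\sum_jz_jT_{n,j}$, where
$$T_{n,j}=\sum_{i\le n}b_iv_iQ_{i,j},\qquad v_i=\int K(u)(\phi w)(-b_iu)du\to\phi(0)w(0)>0.$$
Each layer has finite memory, so Lemma 2(a) gives $T_{n,j}=o(\psi_n)$ for every fixed $j$.

Let $E_j$ be the event that exactly one of the variables $\zeta_{t,j}$, $-N_j<t\le2N_j$, is nonzero, and that its index $t$ lies in $[1,N_j]$. These events are independent, and
$$P(E_j)=N_j\pi_j(1-\pi_j)^{3N_j-1}\ge N_j\pi_j/4.$$
The lower bounds have an infinite sum, so infinitely many $E_j$ occur.

On $E_j$, the variables $Q_{i,j}$, $1\le i\le2N_j$, equal one common sign for $i\in t+I_j\subset[N_j/2,2N_j]$ and vanish otherwise. Hence there is $c'>0$ such that, for large $j$,
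$$z_j|T_{2N_j,j}|\ge c'A_j\psi_{2N_j}\quad\text{on }E_j.$$

*The other layers do not cancel them.* Let $r_j$ be i.i.d. symmetric signs, independent of $\zeta=(\zeta_{t,j})$. The sequence $R_n'=\sum_jr_jz_jT_{n,j}$ has the same law as $(R_n)$. Condition on $\zeta$. For each large $j$ such that $E_j$ occurs, symmetry gives
$$P(R'_{2N_j}\ge c'A_j\psi_{2N_j}\,|\,\zeta)\ge1/4.$$
By the reverse Fatou lemma, the event $\{\limsup R_n'/\psi_n=\infty\}$ has conditional probability at least $1/4$. It is a tail event for $(r_j)$, because each single layer is $o(\psi_n)$. So it has probability one. By symmetry, the same holds for $-R_n'$. Finally, $M_n=O(\psi_n)$ by Lemma 4(a). ◇

**Proof of Theorem 3.** We may assume that $q\le4$ and $\gamma+\nu<1$. Below, $\epsilon>0$ is small and may decrease from line to line. Note that $(1-\beta)/2\le H<1-\beta$, and that $\rho_n$ and $s_n$ are regularly varying with index $H$.

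*Step 1: Linearization.* Put $\bar Z_i=\sum_{k\ge1}a_k\eta_{i-k}$ and $\xi_i=\mathbb E(K_i|\mathcal F_{i-1})-\mathbb EK_i-b_i\bar Z_i$. By (2) and $\int K=1$,
$$\|\mathcal P_{i-l}\xi_i\|\le Cb_il^{-\gamma}\ell(l)(l^{-\nu}+b_i^\nu).$$
Lemma 2(b) therefore gives
$$R_n=\sum_{i\le n}b_i\bar Z_i+O(n^{H-\epsilon}).\tag{11}$$
Since $\theta_l=O(l^{-\gamma}\ell(l))$ and $H<1-\beta$, the same lemma gives $R_n^{(2)}[1]=O(n^{1-\beta-\epsilon})$. Also $\mathbb EK_i^2=\kappa f(x)b_i+O(b_i^{1+\nu})$. So by (10),
$$\sum_{i\le n}\mathbb E(D_i^2|\mathcal F_{i-1})=\kappa f(x)B_n+O(n^{1-\beta-\epsilon}).\tag{12}$$

*Step 2: The kernel term says little about $\eta_i$.* Put $\eta_i''=\mathbb E(\eta_i|\mathcal F_{i-1},K_i)$ and $\eta_i'=\eta_i-\eta_i''$. Let $J_i=\{K_i\ne0\}$ and $\pi_i=P(J_i|\mathcal F_{i-1})\le2C_0b_i$. Take $i$ so large that $2C_0b_i\le1/2$. Since $\mathbb E(\eta_i|\mathcal F_{i-1})=0$, on $J_i^c$ we have
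$$\eta_i''=-\mathbb E(\eta_i\mathbf 1_{J_i}|\mathcal F_{i-1})/(1-\pi_i).$$
The inequalities of Jensen, Cauchy–Schwarz and Hölder now give
$$\mathbb E(\eta_i''^2|\mathcal F_{i-1})\le\Big(1+\frac{\pi_i}{1-\pi_i}\Big)\mathbb E(\eta_i^2\mathbf 1_{J_i}|\mathcal F_{i-1})\le Cb_i^{1-2/q}.$$
The $\eta_i''$ are martingale differences. Martingale convergence and Kronecker's lemma give the first of the relations
$$\sum_{i\le n}\eta_i''=O(n^{1/2-\epsilon}),\qquad\mathbb E(\eta_i'^2|\mathcal F_{i-1})=\lambda^2+O(b_i^{1-2/q}),\tag{13}$$
and orthogonality gives the second.

*Step 3: Alternating embedding.* We use Skorokhod's embedding [9, Appendix I]. With auxiliary randomization, a centered law $F$ is the law of a Brownian motion at a stopping time $\tau$ that depends measurably on $F$. It satisfies $\mathbb E\tau=\int t^2dF$ and $\mathbb E\tau^{s/2}\le C_s\int|t|^sdF$ for $s\ge2$.

Take independent Brownian motions $W_1,W_2,W_3$ and a supply of independent uniform variables. First embed $\eta_0,\eta_{-1},\ldots$ successively in $W_3$, and draw each $\varepsilon_l$, $l\le0$, from its conditional law given $\eta_l$. Then do the following for $i=1,2,\ldots$

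1. Embed the conditional law of $D_i$ given $\mathcal F_{i-1}$ in the unused part of $W_1$. Call the time taken $\tau_i$.
2. Embed the conditional law of $\eta_i'$ given $(\mathcal F_{i-1},D_i)$ in the unused part of $W_2$. Call the time taken $\tau_i'$. This law is centered, since $(\mathcal F_{i-1},D_i)$ and $(\mathcal F_{i-1},K_i)$ determine each other.
3. Draw $\varepsilon_i$ from its conditional law given $(\mathcal F_{i-1},D_i,\eta_i')$.

By induction and the strong Markov property, after every operation the unused parts of $W_1$ and $W_2$ are independent Brownian motions, independent of everything generated so far. Hence $(\varepsilon_i)$ has the required law, and
$$M_n=W_1\Big(\sum_{i\le n}\tau_i\Big),\qquad\sum_{i\le n}\eta_i'=W_2\Big(\sum_{i\le n}\tau_i'\Big).$$
Let $\mathcal A_i$ be the $\sigma$-field of everything generated through stage $i$. Then
$$\mathbb E(\tau_i|\mathcal A_{i-1})=\mathbb E(D_i^2|\mathcal F_{i-1}),\qquad\mathbb E\tau_i^2\le C\,\mathbb ED_i^4\le Cb_i,$$
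$$\mathbb E(\tau_i'|\mathcal A_{i-1})=\mathbb E(\eta_i'^2|\mathcal F_{i-1}),\qquad\mathbb E(\tau_i')^{q/2}\le C.$$

The martingale series $\sum_iB_i^{-3/4}\{\tau_i-\mathbb E(\tau_i|\mathcal A_{i-1})\}$ is bounded in $\mathcal L^2$. For $2/q<s<1$, the series $\sum_ii^{-s}\{\tau_i'-\mathbb E(\tau_i'|\mathcal A_{i-1})\}$ is bounded in $\mathcal L^{q/2}$ by [2]. Kronecker's lemma, (12) and (13) give
$$\sum_{i\le n}\tau_i=\kappa f(x)B_n+O(n^{1-\beta-\epsilon}),\qquad\sum_{i\le n}\tau_i'=\lambda^2n+O(n^{1-\epsilon}).$$
The i.i.d. embedding times in $W_3$ satisfy the second relation as well.

Brownian increments over subintervals of $[0,T]$ of length at most $T^{1-\epsilon}$ are uniformly $O(T^{1/2-\epsilon/4})$. Define $W$ by $W_1(\kappa f(x)t)=\sqrt{\kappa f(x)}\,W(t)$. Let $\lambda\zeta_l$ be the successive increments, over intervals of length $\lambda^2$, of $W_2$ for $l\ge1$ and of $W_3$ for $l\le0$. Then $(\zeta_l)$ is i.i.d. standard normal and independent of $W$, and
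$$M_n=\sqrt{\kappa f(x)}\,W(B_n)+O(n^{(1-\beta)/2-\epsilon}).\tag{14}$$
With $\Delta_l=\eta_l-\lambda\zeta_l$, the same bounds and (13) show that, for some $0<\epsilon_0<1/2$,
$$\max_{-m\le j\le j'\le m}\Big|\sum_{l=j}^{j'}\Delta_l\Big|=O(m^{1/2-\epsilon_0}).\tag{15}$$

*Step 4: Transfer to the moving averages.* Let $N$ be a power of two and $m=\lceil N^{1+\epsilon_0/2}\rceil$. For $N\le n<2N$,
$$\sum_{i=N}^nb_i(\bar Z_i-\lambda Z_i)=\sum_{k\le m}a_k\sum_{i=N}^nb_i\Delta_{i-k}+\sum_{i=N}^nb_i\sum_{k>m}a_k\Delta_{i-k}.$$
By summation by parts, the monotonicity of $(b_i)$ and (15), the first term is, uniformly in $n$,
$$O(b_Nm^{3/2-\gamma-\epsilon_0}\ell(m))=O(N^{H-\epsilon}).$$
For the second term, treat $\eta$ and $\zeta$ separately. Its maximum over $n$ has $\mathcal L^2$ norm at most
$$2\lambda Nb_N\Big(\sum_{k>m}a_k^2\Big)^{1/2}=O(Nb_Nm^{1/2-\gamma}\ell(m))=O(N^{H-\epsilon}).$$
Apply the Borel–Cantelli lemma and sum over the dyadic blocks. Together with (11) and (14), this proves (6).

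*Step 5: The Gaussian process.* Let $S_n^*$ be the sum of the two Gaussian terms in (6). Since $n^{H-\epsilon}=o(s_n)$, it suffices to prove the remaining claims for $S_n^*$. The covariance of $(Z_i)$ satisfies
$$\Gamma(k):=\mathbb EZ_0Z_k\sim\mathrm B(1-\gamma,2\gamma-1)k^{1-2\gamma}\ell^2(k).$$
The diagonal sum $\sum_{i\le n}b_i^2$ is $o(\rho_n^2)$. Potter's bounds and dominated convergence thus give
$$\rho_n^{-2}\sum_{i,j\le n}b_ib_j\Gamma(i-j)\to\mathrm B(1-\gamma,2\gamma-1)\int_0^1\!\!\int_0^1(st)^{-\beta}|s-t|^{1-2\gamma}ds\,dt=C_{\gamma,\beta}.$$
The integral is finite because $\beta<1$, $\gamma<1$ and $H>0$. So $\|S_n^*\|\sim s_n$, and the central limit theorem follows.

For the upper bound in (7), note that $\sum_{|k|\le N}|\Gamma(k)|\le CN^{2-2\gamma}\ell^2(N)$. Hence
$$\|S_n^*-S_m^*\|^2\le Cs_N^2(n-m)/N,\qquad N\le m\le n\le2N.$$
Let $1<\vartheta<2$ and $N_k=\lfloor\vartheta^k\rfloor$. We use the standard Gaussian comparison and concentration inequalities [4], [18]. The Sudakov–Fernique comparison with Brownian motion shows that the maximum of $S_n^*$ over $[N_k,N_{k+1}]$ has expectation at most $Cs_{N_k}$. The largest variance on this block is $(\vartheta^{2H}+o(1))s_{N_k}^2$. By Borell's inequality,
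$$P\Big(\max_{N_k\le n\le N_{k+1}}S_n^*>s_{N_k}\big(C+\vartheta^{2H}\sqrt{2\log k}\big)\Big)\le k^{-\vartheta^{2H}+o(1)}.$$
This is summable. Letting $\vartheta\downarrow1$ gives the upper bound.

For the lower bound, we first show that
$$|\mathbb ES_m^*S_n^*|\le C(m/n)^\epsilon s_ms_n,\qquad m\le n.\tag{16}$$
We may assume $n>2m$. The Brownian part contributes $\kappa f(x)B_m$, which obeys this bound. In the other part, use the Cauchy–Schwarz inequality for the indices $j\le2m$, and $|\Gamma(j-i)|\le Cj^{1-2\gamma}\ell^2(j)$ for $i\le m$, $j>2m$. For $\epsilon<\min(H,\gamma-1/2)$, this gives
$$\Big|\sum_{i\le m}\sum_{j\le n}b_ib_j\Gamma(j-i)\Big|\le C\rho_m^2+C\rho_m\sum_{2m<j\le n}\frac{\rho_j}j\Big(\frac mj\Big)^{\gamma-1/2}\frac{\ell(j)}{\ell(m)}\le C\rho_m\rho_n\Big(\frac mn\Big)^\epsilon.$$
This proves (16).

Fix $0<\delta<1$. By (16), for a large integer $\vartheta$ the standard normal variables $\chi_k=S^*_{\vartheta^k}/\|S^*_{\vartheta^k}\|$ have pairwise correlations at most $\delta$. Let $\chi_0',\chi_1',\ldots$ be i.i.d. standard normal. By Slepian's inequality, $\max_{J<k\le2J}\chi_k$ is stochastically larger than
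$$\sqrt\delta\,\chi_0'+\sqrt{1-\delta}\max_{1\le k\le J}\chi_k'.$$
It therefore exceeds $(1-\delta)\sqrt{2\log J}$ with probability tending to one. So, almost surely, it does this for infinitely many $J$. Since $\log\log\vartheta^k\sim\log J$ for $J<k\le2J$, the upper limit in (7) is at least $1-\delta$. Let $\delta\downarrow0$. The other sign follows by symmetry. ◇

**Proof of Corollary 2.** Since $B_n\sim nb_n/(1-\beta)$, we have
$$\rho_n^2/B_n\sim(1-\beta)n^{2-2\gamma}\ell^2(n)b_n,\qquad\rho_n/B_n\sim(1-\beta)n^{1/2-\gamma}\ell(n).$$
If $\beta=2-2\gamma$, then $3-2\gamma-2\beta=1-\beta$ and $\mathrm B(1-\beta,2-2\gamma)=\pi/\sin\pi\beta$. Substitute these relations into (7). ◇

**Proof of Theorem 4.** Put $h(y)=g(y)-g(x)$, $u_i=Y_i-g(X_i)$ and $\Lambda_n=\sum_{i\le n}K_iu_i$. By the definition of $g_n(x)$,
$$[\tilde g_n(x)-g_n(x)]\sum_{i\le n}K_i=\Lambda_n+M_n^{(1)}[h]+R_n^{(1)}[h]-[g_n(x)-g(x)]S_n.\tag{17}$$

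For every $h'$ bounded on $U$, we have $R_n^{(j)}[h']=o(B_n)$. In case (i) this follows from Lemma 3. In cases (ii) and (iii) it follows from Lemma 2(b), because $H=3/2-\gamma-\beta<1-\beta$. With Lemma 4(a), we obtain
$$\sum_{i\le n}K_i\sim f(x)B_n,\qquad\sum_{i\le n}K_i^2=O(B_n),\qquad\sum_{i\le n}K_i^2\sigma^2(X_i)\sim\kappa f(x)\sigma^2(x)B_n.\tag{18}$$

*The main term.* The variable $K_iu_i$ is $\mathcal H_{i+1}$-measurable and centered given $\mathcal H_i$. Choose $1/q<s<1/2$, and put $u_i'=u_i\mathbf 1_{|u_i|\le B_i^s}$ and $u_i''=u_i-u_i'$. Then
$$\sum_iB_i^{-1/2}\,\mathbb E|K_iu_i''|\le C\sum_ib_iB_i^{-1/2-s(q-1)}<\infty,$$
since $1/2+s(q-1)>sq>1$. By Kronecker's lemma,
$$\Lambda_n=\sum_{i\le n}K_i\{u_i'-\mathbb E(u_i'|\mathcal H_i)\}+o(\sqrt{B_n}).$$
The summands are bounded by $CB_i^s$. Their conditional variances are $K_i^2\{\sigma^2(X_i)+o(1)\}$, with a uniform $o(1)$. By (18) and Lemma 4(b),
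$$\limsup\pm\Lambda_n/\sqrt{2B_nL_n}=\sigma(x)\sqrt{\kappa f(x)}.$$

*The other terms.* It remains to show that the last three terms of (17) are $o(\sqrt{B_nL_n})$. For $M_n^{(1)}[h]$ this follows from Lemma 4(a), since its conditional variances are $O(b_i^3)$.

In case (i), Lemma 3 handles $R_n^{(1)}[h]$. Moreover $g_n(x)\to g(x)$, and $S_n=O(\sqrt{B_nL_n})$ by Theorem 1.

Put $m=1$ in case (ii) and $m=2$ in case (iii). The summands $\xi_i$ of $R_n^{(1)}[h]$ satisfy
$$\|\mathcal P_{i-l}\xi_i\|\le Cb_i^{1+m}l^{-\gamma},\qquad\text{and also}\qquad|\mathbb E[K_ih(X_i)]|\le Cb_i^{1+m}.$$
For $m=1$, use $|h(x-b_iu)|\le Cb_i$. For $m=2$, write $h(x-b_iu)=-b_iug'(x)+O(b_i^2)$. In the linear term, $\int uK(u)du=0$ allows us to subtract the value of $f_1$, or of $f$, at $x$. Then apply (8), or the Lipschitz property of $f$.

These bounds and Lemmas 2(b) and 4(a) give, for every $\epsilon>0$,
$$R_n^{(1)}[h]=O(n^{\max(H-m\beta,\,0)+\epsilon}),\qquad S_n=O(n^{\max(H,\,(1-\beta)/2)+\epsilon}),$$
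$$g_n(x)-g(x)=O(n^{-\min(m\beta,\,1-\beta)+\epsilon}).$$
The hypothesis $(2m+1)\beta>2(1-\gamma)$ is equivalent to $H-m\beta<(1-\beta)/2$. Since also $H<1-\beta$, the last two terms of (17) are $o(\sqrt{B_n})$. Dividing (17) by $\sum_{i\le n}K_i$ and using (18) completes the proof. ◇

## REFERENCES

[1] A. Amiri, "Recursive regression estimators with application to nonparametric prediction," *J. Nonparam. Statist.*, vol. 24, pp. 169–186, 2012.

[2] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, pp. 299–303, 1965.

[3] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge: Cambridge University Press, 1987.

[4] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, pp. 207–216, 1975.

[5] C. Cuny, "A compact LIL for martingales in 2-smooth Banach spaces with applications," *Bernoulli*, vol. 21, pp. 374–400, 2015.

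[6] P. Deheuvels, "Sur l'estimation séquentielle de la densité," *C. R. Acad. Sci. Paris Sér. A*, vol. 276, pp. 1119–1121, 1973.

[7] D. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.

[8] P. Hall, "Laws of the iterated logarithm for nonparametric density estimators," *Z. Wahrsch. Verw. Gebiete*, vol. 56, pp. 47–61, 1981.

[9] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, New York: Academic Press, 1980.

[10] H.-C. Ho, "On central and non-central limit theorems in density estimation for sequences of long-range dependence," *Stochastic Process. Appl.*, vol. 63, pp. 153–174, 1996.

[11] H.-C. Ho and T. Hsing, "On the asymptotic expansion of the empirical process of long-memory moving averages," *Ann. Statist.*, vol. 24, pp. 992–1024, 1996.

[12] T. Honda, "Nonparametric density estimation for linear processes with infinite variance," *Ann. Inst. Statist. Math.*, vol. 61, pp. 413–439, 2009.

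[13] Y. Huang, X. Chen and W. B. Wu, "Recursive nonparametric estimation for time series," *IEEE Trans. Inform. Theory*, vol. 60, pp. 1301–1312, 2014.

[14] F. B. Knight, "A reduction of continuous square-integrable martingales to Brownian motion," *Lecture Notes in Math.*, vol. 190, pp. 19–31, 1971.

[15] R. Kulik and P. Lorek, "Some results on random design regression with long memory errors and predictors," *J. Statist. Plann. Inference*, vol. 141, pp. 508–523, 2011.

[16] E. Masry, "Recursive probability density estimation for weakly dependent stationary processes," *IEEE Trans. Inform. Theory*, vol. 32, pp. 254–267, 1986.

[17] E. Moldavskaya, "Law of the iterated logarithm for weighted sums of functionals of long-memory Gaussian sequences," arXiv:2606.21006, 2026.

[18] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, New York: Springer, 2007, ch. 2.

[19] W. F. Stout, "A martingale analogue of Kolmogorov's law of the iterated logarithm," *Z. Wahrsch. Verw. Gebiete*, vol. 15, pp. 279–290, 1970.

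[20] Q. Wang, Y.-X. Lin and C. M. Gulati, "Strong approximation for long memory processes with applications," *J. Theoret. Probab.*, vol. 16, pp. 377–389, 2003.

[21] E. J. Wegman and H. I. Davies, "Remarks on some recursive estimators of a probability density," *Ann. Statist.*, vol. 7, pp. 316–327, 1979.

[22] C. T. Wolverton and T. J. Wagner, "Asymptotically optimal discriminant functions for pattern classification," *IEEE Trans. Inform. Theory*, vol. 15, pp. 258–265, 1969.

[23] W. B. Wu, "Nonlinear system theory: another look at dependence," *Proc. Natl. Acad. Sci. USA*, vol. 102, pp. 14150–14154, 2005.

[24] W. B. Wu and J. Mielniczuk, "Kernel density estimation for linear processes," *Ann. Statist.*, vol. 30, pp. 1441–1459, 2002.
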